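# Fixed effects as partially identified regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cross-sectional outcome is often related to a fixed effect taken from an auxiliary panel regression. We ask what a long panel identifies when the outcome may depend on the panel shocks and the shocks are only sequentially exogenous. The answer is governed by the number $k$ of periods observed after the outcome is determined. For smooth moments the identified set has length of order $T^{-(k+1)/2}$, and we find the exact leading term of both endpoints. The constant is the value of a transport problem against the normal distribution, with closed forms for $k=0$ and $k=1$. For moments of smoothness $s$, the worst-case length is of order $\{T(k+1)\}^{-\min(s,k+1)/2}$, uniformly in $0\le k\le T$. When $k=0$, the orthogonal moment of Huang (2026) targets the midpoint of the identified set, and $\sqrt N$-inference requires $N/T\to0$. One later period weakens this requirement to $N/T^2\to0$.

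## 1 Introduction

Consider a parameter $\mu_0$ defined by

$$\mathbb E[m(W_i,\alpha_i,\mu_0)]=0,\tag{1}$$

where $W_i$ is observed and $\alpha_i$ is the fixed effect in the panel regression

$$Y_{it}=X_{it}'\beta_0+\alpha_i+u_{it},\qquad i\le N,\ t\le T.\tag{2}$$

In a leading application, $\alpha_i$ is a teacher's value-added and $W_i$ is the average adult outcome of her students. Since $W_i$ and $Y_{it}$ concern the same students, $W_i$ may depend on the shocks $u_{it}$.

Huang (2026) allows such dependence and builds an orthogonal moment from the sequential exogeneity of $u_{it}$. The resulting estimator is $\sqrt N$-asymptotically normal when $\sqrt N\ll T\ll N$, under high-level conditions on a nuisance regression. We ask a question that comes before estimation: which values of $\mu_0$ are compatible with the data under sequential exogeneity alone?

**Example 1.** Let $W_i=\mu_{01}+\mu_{02}\alpha_i+v_i$, with moments $\mathbb E[v_i]=\mathbb E[\alpha_iv_i]=0$. Suppose that all variables are jointly normal. Let $\hat\alpha_i$ and $\varsigma^2$ be the mean and variance of $\alpha_i$ given the panel, and let $W_i^\perp$ be the standardized residual of $W_i$ on the panel. Each of

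$$A_i^\pm=\hat\alpha_i\pm\varsigma W_i^\perp$$

has the same joint distribution with the panel as $\alpha_i$. Either could therefore be the fixed effect.

In the design of Huang (2026, Table 2, Panel A), $T=22$, $\mu_{02}=1$ and $\varsigma^2=1/52$. The slopes of $W_i$ on $A_i^\pm$ are $(25\pm\sqrt{53})/26$, or about $0.68$ and $1.24$. The standard deviation reported for the orthogonal estimator is $0.086$.

The example gives two points of the identified set. It does not say how far the set extends, since sequential exogeneity need not determine the joint distribution of $\alpha_i$ and the panel. Nor does it say what further data would help.

We study both matters in a model with timing. The outcome $W_i$ is determined at date $T-k$. It may depend on all shocks up to that date, but it does not predict the mean of the $k$ later shocks. In the teacher application, the later observations are test scores of younger students, whose adult outcomes are not part of $W_i$. The case $k=0$ places no restriction on $W_i$.

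There are three main results.

1. For fixed $k$ and smooth moments, Theorem 1 gives both endpoints of the identified set up to $o(T^{-(k+1)/2})$. For $k=0$, Huang's moment targets the midpoint.
2. For all $k\le T$ and every degree of smoothness, Theorem 2 gives the worst-case length up to constants.
3. Outside degenerate cases, Theorem 3 shows that correctly centered $\sqrt N$-inference is possible exactly when $N/T^{k+1}\to0$.

These results do not contradict Huang's central limit theorem. They show that its high-level conditions, which include the ability to learn a regression on the latent $\alpha_i$, are identifying restrictions.

**Literature**

The closest work, besides Huang (2026), is on higher-order orthogonality. Bonhomme, Jochmans and Weidner (2024) treat likelihood models. Bonhomme, Jochmans, Newey and Weidner (2026) treat moment models with independent observations within a unit. They combine a Taylor polynomial with products of held-out observations, which reduces the bias to $O(T^{-(k+1)/2})$ at order $k$. Proposition 1 and the estimator in Section 5 are their device, applied to martingale differences. We show that no procedure can improve on this order in the present model, and we find the exact size of what remains.

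Chen, Gu and Kwon (2025) study regression on noisy value-added measures. They allow correlation between a student's own score and outcome, provided different students are uncorrelated. Small-variance expansions for measurement error appear in Chesher (1991) and Evdokimov and Zeleneev (2024).

For fixed $T$, identified sets in latent-variable moment models are characterized by Ekeland, Galichon and Henry (2010) and Schennach (2014). Bonhomme, Dano and Graham (2025) and Chesher, Rosen and Zhang (2026) give characterizations for panels. Chernozhukov, Fernández-Val, Hahn and Newey (2013) study how fast bounds on average effects shrink with $T$.

Our constant for $k=0$ is the classical maximal covariance for given marginals (Cambanis, Simons and Stout, 1976). For $k\ge1$ it involves conditional moment constraints, as in martingale transport (Beiglböck, Henry-Labordère and Penkner, 2013). At $k=T$ and $s=1$, Theorem 2 gives the rate $1/T$ found for binomial mixtures by Tian, Kong and Valiant (2017).

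Section 2 defines the identified set and Section 3 introduces the transport problem. Section 4 contains the identification results and Section 5 turns to inference. Proofs are in the appendices.

## 2 Admissible fixed effects

We drop the index $i$. We treat $\beta_0$ as known in the identification analysis, which loses nothing when it is identified by the usual differenced moments. Write

$$R_t=Y_t-X_t'\beta_0,\qquad \bar R_t=\frac1t\sum_{j\le t}R_j,\qquad n=T-k,\qquad q=k+1.$$

Let $\mathcal F_t=\sigma(Y_1,\dots,Y_t,X_1,\dots,X_{t+1})$. For uniform notation we take $X_{T+1}$ to be observed, as it is in an autoregression. Put $\mathcal G_t=\mathcal F_t$ for $t<n$ and $\mathcal G_t=\mathcal F_t\vee\sigma(W)$ for $t\ge n$.

**Assumption 1.** $\mathbb E[u_t\mid\alpha,\mathcal G_{t-1}]=0$ for $t=1,\dots,T$.

This is the only restriction that the researcher imposes. For $k=0$ it is Huang's sequential exogeneity. We first study a scalar moment $\mathbb E f(W,\alpha)$ and return to (1) in Section 5.

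**Definition 1.** A random variable $A$, defined jointly with the data on some probability space, is *admissible* if $\mathbb E[R_t\mid A,\mathcal G_{t-1}]=A$ for all $t\le T$. The identified set is $\{\mathbb Ef(W,A):A\text{ admissible}\}$. Its infimum and supremum are $\underline\theta$ and $\bar\theta$.

Admissibility is preserved by mixing joint distributions, so the identified set is an interval.

**Proposition 1.** Suppose that each $R_t$ has all moments, and let $A$ be admissible.

(i) If $c$ is $\mathcal G_t$-measurable with all moments and $j\le T-t$, then

$$\mathbb E[(A-c)^j\mid\mathcal G_t]=\mathbb E\Big[\prod_{l=1}^j(R_{t+l}-c)\,\Big|\,\mathcal G_t\Big].$$

(ii) For $p\ge2$, $\|A-\bar R_t\|_p\le C_p\,t^{-1/2}\max_j\|R_j\|_p$.

Part (i) has two consequences. Given the information at date $n$, which includes $W$, the first $k$ moments of the fixed effect are identified. Given the panel a little before date $n$, many more moments are identified. In a long panel the second fact forces every admissible $A$ to have the same approximately normal posterior. What remains free is the coupling of this normal variable with $W$, subject to $k$ moment constraints.

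## 3 A transport problem

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $H_j$ be the monic Hermite polynomials, so $H_1(z)=z$ and $H_2(z)=z^2-1$.

**Definition 2.** For a random variable $G$ with finite variance,

$$\Gamma_k(G)=\sup\big\{\mathbb E[G\,H_{k+1}(Z)]:\ Z\sim\mathcal N(0,1),\ \ \mathbb E[H_j(Z)\mid G]=0\text{ for }1\le j\le k\big\}.\tag{3}$$

The supremum is over couplings of $G$ and $Z$, so it depends only on the law $\mathcal L(G)$. We write $\Gamma_k(G\mid\mathcal F)$ for its value at the conditional law $\mathcal L(G\mid\mathcal F)$.

Let $Q$ be the quantile function of $G$. Let $d_2$ be the Wasserstein distance, that is, the $L^2$ distance between quantile functions.

**Proposition 2.**

(i) $\Gamma_k$ is nonnegative, shift invariant, positively homogeneous and $\sqrt{q!}$-Lipschitz for $d_2$.

(ii) The first two cases are

$$\Gamma_0(G)=\int_0^1Q(u)\,\Phi^{-1}(u)\,du,\qquad \Gamma_1(G)=\int_0^1Q(u)\Big\{\Phi^{-1}\Big(\frac{1+u}2\Big)^2-1\Big\}du.$$

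(iii) If $G$ is Bernoulli with mean $p\in(0,1)$, then $\Gamma_k(G)$ equals

$$\ell_k(p):=\min_\omega\mathbb E\big[(1\{\omega(Z)>0\}-p)\,\omega(Z)\big]>0,$$

where $\omega$ ranges over monic polynomials of degree $k+1$.

(iv) $2\ell_k(1/2)\,\mathbb E|G-\operatorname{med}G|\le\Gamma_k(G)\le\sqrt{q!}\,\operatorname{sd}(G)$.

The number $\ell_k(p)$ is the loss in a quantile regression of $Z^{k+1}$ on its lower powers. By (iv), $\Gamma_k(G)=0$ only if $G$ is constant.

## 4 Asymptotic theory

### 4.1 The limit of the identified set

Fix $k$ and let $T\to\infty$. The distribution of the data and the function $f$ may change with $T$. The next three assumptions describe the true process at which the identified set is evaluated. They are not imposed on the competing fixed effects $A$.

**Assumption 2.** For every $p$, $\|R_t\|_p$ and $\|W\|_p$ are bounded uniformly in $t$ and $T$. The function $f(w,a)$ has $k+2$ continuous derivatives in $a$. It and these derivatives are bounded by $C(1+|w|+|a|)^C$, with $C$ independent of $T$.

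Define

$$\hat\alpha_t=\mathbb E[\alpha\mid\mathcal F_t],\qquad G=\partial_a^{k+1}f(W,\alpha).$$

**Assumption 3.** For some constant $\tau>0$:

(i) $\sqrt T(\alpha-\hat\alpha_n)/\tau$ has a conditional density $p_T$ given $\mathcal G_n$ (given $\mathcal F_T$ if $k=0$), and $\sup_{|z|\le M}|p_T(z)-\varphi(z)|\to_p0$ for every $M$.

(ii) $\sqrt T(\hat\alpha_n-\hat\alpha_{n-K})\to_p0$ for every fixed $K$.

(iii) For $t>n$, $R_t$ is the first coordinate of a vector $V_t=\lambda\alpha+e_t$ with $\lambda_1=1$, and $X_{t+1}$ is determined by $V_t$ and $\mathcal G_{t-1}$. The $e_t$ are i.i.d., independent of $(\alpha,\mathcal G_n)$, and have a continuous density $g$. Neither $\lambda$ nor $g$ depends on $T$.

Conditions (i) and (ii) are a Bernstein–von Mises property. For $k=0$ they hold in a Gaussian autoregression with $\tau=\operatorname{sd}(u_t)$.

More generally, take a fixed process in which the shocks are i.i.d. and independent of $\alpha$ and the past, and their log density has a bounded Lipschitz second derivative. Suppose that $\alpha$ has a continuous density given $X_1$, and that later regressors depend on $\alpha$ only through the observed past. The posterior given the panel is then asymptotically normal (van der Vaart, 1998, Theorem 10.1), with $\tau^{-2}$ equal to the Fisher information of the shock. A quadratic expansion of the log likelihood makes the convergence locally uniform. Condition (ii) follows because $\mathbb E(\hat\alpha_n-\hat\alpha_{n-K})^2$ is the difference of two mean squared errors, each equal to $\tau^2/T+o(1/T)$.

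For $k=0$, Assumption 3 says nothing about $W$. For $k\ge1$, condition (i) also requires that $W$ add no information about $\alpha$ at the scale $T^{-1/2}$. It is enough that the log density of $W$ given $(\alpha,\mathcal F_n)$ be Lipschitz in $\alpha$, uniformly in $T$. Its dependence on past outcomes is unrestricted.

**Assumption 4.** There are constants $b_t$, possibly depending on $T$, with $\sum_{t\le n}b_t^2$ bounded, such that for every fixed $K$ the variable $G_K=G-\sum_{t=n-K+1}^nb_tu_t$ satisfies

$$\mathbb E\,d_2\big(\mathcal L(G_K\mid\mathcal F_n),\ \mathcal L(G_K\mid\mathcal F_{n-K})\big)\to0.$$

This says that the last few shocks up to date $n$ affect $G$ either negligibly or linearly.

**Theorem 1.** Let $c_T=\tau^{k+1}/\{(k+1)!\,T^{(k+1)/2}\}$. Put $\theta^*=\mathbb Ef(W,\hat\alpha_T)$ if $k=0$, and $\theta^*=\mathbb Ef(W,\alpha)$ if $k\ge1$. Under Assumptions 1–4,

$$\bar\theta=\theta^*+c_T\{\mathbb E\,\Gamma_k(G\mid\mathcal F_n)+o(1)\},\qquad \underline\theta=\theta^*-c_T\{\mathbb E\,\Gamma_k(-G\mid\mathcal F_n)+o(1)\}.\tag{4}$$

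Under Assumptions 1–3 alone,

$$\mathbb E\,\Gamma_k(G\mid\mathcal F_n)-o(1)\ \le\ (\bar\theta-\theta^*)/c_T\ \le\ \Gamma_k(G)+o(1),\tag{5}$$

and the same holds for $(\theta^*-\underline\theta)/c_T$ with $-G$ in place of $G$.

By Proposition 2(iv), the length has exact order $T^{-(k+1)/2}$ whenever $G$ remains unpredictable from the panel. Each period observed after the outcome gains one factor $T^{-1/2}$ and no more.

The fixed effects that approach the endpoints have the same joint law as $\alpha$ with the first $n$ periods. For $k=0$, therefore, even knowing the joint law of $\alpha$ and the whole panel would leave (4) unchanged. In particular, a correctly specified Empirical Bayes model does not remove the problem.

**Example 1 (continued).** Let $k=0$ and drop normality, keeping Assumptions 2 and 3. Suppose that $v=\varepsilon+\sum_t\gamma_tu_t$, where $\varepsilon$ is independent of $\alpha$ and the panel and $\sum_t|\gamma_t|$ is bounded. By Theorem 3(i) below, the function relevant for the slope is

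$$f(w,a)=(a-\mathbb E\alpha)(w-\mu_{01}-\mu_{02}a)/\sigma_\alpha^2,\qquad\text{so that}\qquad G=\{v-\mu_{02}(\alpha-\mathbb E\alpha)\}/\sigma_\alpha^2.$$

Take $b_t=\gamma_t/\sigma_\alpha^2$. Replacing $\alpha$ by $\hat\alpha_{T-K}$ shows that $G_K$ equals $\varepsilon/\sigma_\alpha^2$ plus an $\mathcal F_{T-K}$-measurable term, up to $o(1)$ in $L^2$. Thus Assumption 4 holds. The case $K=0$ and a Taylor expansion give $\theta^*=o(T^{-1/2})$. The endpoints for the slope are therefore

$$\mu_{02}\pm\frac{\tau}{\sigma_\alpha^2\sqrt T}\int_0^1Q_\varepsilon(u)\Phi^{-1}(u)\,du+o(T^{-1/2}).$$

In the normal case the half-length is $\sigma_u\sigma_\varepsilon/(\sigma_\alpha^2\sqrt T)$, so the variables $A^\pm$ are asymptotically extreme. With $v=\varepsilon$, this half-length equals $(\sigma_u/\sigma_\alpha)\sqrt{N/T}$ standard errors of the infeasible regression on $\alpha$.

For $k\ge1$, Proposition 1 point identifies this linear regression. Nonlinear moments behave differently.

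**Example 2.** Let $f(w,a)=w\,\zeta(a)$ for a smooth transformation $\zeta$, and take the fixed process described after Assumption 3, with condition (iii). Let $W$ be binary and independent of the panel given $\alpha$, with a continuous success probability $p(\alpha)\in(0,1)$.

Conditioning on $W$ multiplies the posterior by an asymptotically constant factor, so Assumption 3(i) holds. For each $K$, $\mathcal L(G\mid\mathcal F_{n-K})$ converges to $\mathcal L(G\mid\alpha)$, so Assumption 4 holds with $b_t=0$. For every $k$,

$$\bar\theta-\underline\theta=c_T\Big\{\mathbb E\Big[|\zeta^{(k+1)}(\alpha)|\big\{\ell_k(p(\alpha))+\ell_k(1-p(\alpha))\big\}\Big]+o(1)\Big\}.$$

Here $W$ is in fact exogenous. The interval is the cost of not assuming so.

### 4.2 What the orthogonal moment estimates

Huang's algorithm regresses the derivative of the moment on the observed history and multiplies the fitted value by the last residual. Its population version, with an unrestricted regression, is

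$$\theta^{\rm orth}=\mathbb E\big[f(W,\bar R_{T-1})+\tilde a\,(R_T-\bar R_{T-1})\big],\qquad\tilde a=\mathbb E[\partial_af(W,\bar R_{T-1})\mid\mathcal F_{T-1}].$$

**Proposition 3.** Let $k=0$. Under Assumptions 1–3, $\theta^{\rm orth}=\theta^*+o(T^{-1/2})$. If Assumption 4 also holds, then $\theta^{\rm orth}=(\underline\theta+\bar\theta)/2+o(T^{-1/2})$.

Thus, to first order, the orthogonal moment minimizes the worst-case bias over all admissible fixed effects.

The plain plug-in need not target $\theta^*$. For instance, take $f(w,a)=wa$ and $W=\sqrt T(\bar R_T-\hat\alpha_T)$, with shocks of variance $\sigma_u^2$. Then $\mathbb Ef(W,\bar R_T)-\theta^*=(\sigma_u^2-\tau^2+o(1))/\sqrt T$.

### 4.3 Rough moments and many later periods

For $s>0$ put $r=\lceil s\rceil-1$. Let $\mathcal H_s$ contain the functions $f$ whose derivatives in $a\in\mathbb R$ of orders $0,\dots,r$ are bounded by one, and for which

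$$|\partial_a^rf(w,a)-\partial_a^rf(w,b)|\le|a-b|^{s-r}.$$

Let $L(T,k,s)$ be the supremum of $\bar\theta-\underline\theta$ over $f\in\mathcal H_s$ and over all distributions that satisfy Assumption 1 with $|R_t|\le1$. Assumptions 2–4 are not used here.

**Theorem 2.** There are constants $0<c_s<C_s$, depending only on $s$, such that for all $T\ge1$ and $0\le k\le T$,

$$c_s\{T(k+1)\}^{-\min(s,k+1)/2}\le L(T,k,s)\le C_s\{T(k+1)\}^{-\min(s,k+1)/2}.$$

Later periods continue to help after the smoothness of $f$ is exhausted, but more slowly. For Lipschitz moments the length is of order $\{T(k+1)\}^{-1/2}$. It falls from $T^{-1/2}$ for an unrestricted outcome to $T^{-1}$ for a fully exogenous one.

The lower bound uses binary panels that are i.i.d. given $\alpha$, with the later periods independent of $W$ given $\alpha$. It therefore survives these stronger restrictions.

## 5 Inference

We return to (1), with $k$ fixed, $N$ i.i.d. units and $N,T\to\infty$.

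**Assumption 5.**

(i) The vectors $m$ and $\mu$ have the same dimension, and $\mu_0$ is a fixed interior point of a compact convex set $\mathcal M$.

(ii) The function $m$ has $k+4$ continuous derivatives in $(a,\mu)$. It and these derivatives obey the polynomial bound of Assumption 2 uniformly on $\mathcal M$.

(iii) Each moment of $R_t$, $X_t$ and $W$ is bounded uniformly in $t$ and $T$.

(iv) Equation (1) holds, and $|\mathbb Em(W,\alpha,\mu)|\ge c|\mu-\mu_0|$ on $\mathcal M$ for some $c>0$ independent of $T$.

Condition (iv) says that $\mu_0$ would be strongly identified if $\alpha$ were observed. It implies that $J=\mathbb E\,\partial_{\mu'}m(W,\alpha,\mu_0)$ has a bounded inverse.

With $R_t(\beta)=Y_t-X_t'\beta$, define

$$\psi(\beta,\mu)=\sum_{j=0}^k\frac1{j!}\,\partial_a^jm\big(W,\bar R_n(\beta),\mu\big)\prod_{l=1}^j\{R_{n+l}(\beta)-\bar R_n(\beta)\}.\tag{6}$$

Let $\hat\mu$ solve $\sum_i\psi_i(\hat\beta,\mu)=0$, where $\hat\beta-\beta_0=o_p(N^{-1/2})$. This is weaker than the rate $(NT)^{-1/2}$ assumed by Huang. Fix a vector $\nu$ and put $f=-\nu'J^{-1}m(\cdot,\cdot,\mu_0)$.

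**Theorem 3.** Let Assumptions 1 and 5 hold.

(i) Consider the values $\nu'\mu$ such that $\mu\in\mathcal M$ and $\mathbb Em(W,A,\mu)=0$ for some admissible $A$. Their infimum and supremum are $\nu'\mu_0+\underline\theta$ and $\nu'\mu_0+\bar\theta$, up to $O(T^{-(k+1)})$.

(ii) The estimator exists with probability approaching one, and $\hat\mu-\mu_0=O_p(N^{-1/2}+T^{-(k+1)/2})$. If $N/T^{k+1}\to0$ and $\Omega=\operatorname{Var}\psi(\beta_0,\mu_0)$ has a bounded inverse, then

$$\Omega^{-1/2}J\sqrt N(\hat\mu-\mu_0)\to_d\mathcal N(0,I).$$

(iii) Suppose also that Assumption 3 holds, and that $w_T=\mathbb E\Gamma_k(G\mid\mathcal F_n)+\mathbb E\Gamma_k(-G\mid\mathcal F_n)$ is bounded away from zero. Any confidence interval for $\nu'\mu$ with coverage at least $1-\delta$ under every admissible $A$ has length at least $(1-o(1))c_Tw_T$ with probability at least $1-2\delta$. If $N/T^{k+1}\not\to0$, no estimator of $\nu'\mu$ has a $\sqrt N$-scaled error with a mean-zero limit law along every sequence of admissible $A$.

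For $k=1$, (6) is Huang's moment with the fitted regression replaced by the derivative itself. Huang's rate condition $\sqrt N/T\to0$ is then exactly the right one, and no machine learning or cross-fitting is needed. For $k=0$ and $T\ll N$, part (iii) shows that every valid interval is of larger order than $N^{-1/2}$.

## 6 Conclusion

When an outcome may respond to the panel shocks, the date at which it is determined matters as well as the length of the panel. Without later periods, sequential exogeneity leaves an interval of order $T^{-1/2}$, and orthogonalization finds its midpoint. For smooth moments, each later period shortens the interval by another factor of order $T^{-1/2}$.

Two questions remain open. If the outcome responds nonlinearly to the most recent shocks, (5) bounds the constant but does not determine it. We have also not shown how to estimate the constant in (4), which conditions on a long history.

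## A Proof of results in Sections 2 and 3

We use the standard randomized rank. If $G$ has distribution function $F$ and $\xi$ is an independent uniform variable, then $U=F(G-)+\xi\{F(G)-F(G-)\}$ is uniform and $G=Q(U)$ almost surely.

**Proof of Proposition 1.** For (i), condition the product successively on $(A,\mathcal G_{t+j-1}),\dots,(A,\mathcal G_t)$. Each step replaces the last remaining factor by $A-c$.

For (ii), $A=\mathbb E[R_1\mid A,\mathcal G_0]$ gives $\|A\|_p\le\|R_1\|_p$. The $R_j-A$ are martingale differences, so the inequalities of Burkholder and Minkowski give

$$\Big\|\sum_{j\le t}(R_j-A)\Big\|_p\le C_p\Big(\sum_{j\le t}\|R_j-A\|_p^2\Big)^{1/2}.\qquad\blacksquare$$

**Proof of Proposition 2.** By the randomized rank, $\Gamma_k(G)$ is the supremum of $\mathbb E[Q(U)H_q(Z)]$ over pairs satisfying

$$U\text{ uniform},\qquad Z\sim\mathcal N(0,1),\qquad\mathbb E[H_j(Z)\mid U]=0\quad(1\le j\le k).\tag{A.1}$$

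This set does not depend on $G$ and contains the independent coupling. Since $\mathbb EH_q(Z)=0$ and $\mathbb EH_q(Z)^2=q!$, part (i) and the upper bound in (iv) follow.

For (ii), the expectation of a product with given marginals is maximized by the comonotone coupling. This settles $k=0$ and bounds $\Gamma_1$ from above. The bound is attained by $Z=\pm\Phi^{-1}((1+U)/2)$ with an independent fair sign, which satisfies (A.1).

For (iii), the objective defining $\ell_k(p)$ is positive, convex and coercive in the lower coefficients of $\omega$. It is differentiable because $\mathbb P(\omega(Z)=0)=0$. At a minimizer, the variable $D=1\{\omega(Z)>0\}$ therefore satisfies $\mathbb E[(D-p)Z^j]=0$ for $0\le j\le k$. Hence $(D,Z)$ is feasible in (3). For any feasible $(G,Z)$, the variable $G-p$ is orthogonal to polynomials of degree at most $k$, so

$$\mathbb E[GH_q(Z)]=\mathbb E[(G-p)\omega(Z)]\le\mathbb E[(D-p)\omega(Z)]=\ell_k(p).$$

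Equality holds at $G=D$.

For the lower bound in (iv), take $p=1/2$ and $U=(D+\xi)/2$. Then (A.1) holds and $\mathbb E[H_q(Z)\mid U]=2\ell_k(1/2)(2D-1)$. Finally, $\mathbb E[Q(U)(2D-1)]=\mathbb E|G-\operatorname{med}G|$. $\blacksquare$

## B Proof of results in Section 4

The first lemma shows that a coupling which nearly satisfies the constraints in (3) cannot exceed $\Gamma_k$ by much.

**Lemma B.1.** For all $B,\delta>0$ there is an integer $K\ge1$ with the following property. If $|G|\le B$ and $Z$ has all moments, then

$$\mathbb E[GH_q(Z)]\le\Gamma_k(G)+\delta+K\Delta_K,\qquad\Delta_K:=\sum_{j=1}^k\mathbb E\big|\mathbb E[H_j(Z)\mid G]\big|+\sum_{j=1}^K|\mathbb EH_j(Z)|.$$

*Proof.* Suppose that a pair $(G^{(K)},Z^{(K)})$ violates the inequality for each $K\ge2q$. Since $H_q^2$ is a linear combination of $H_0,\dots,H_{2q}$, the left side is at most $CB(1+\Delta_K)$. Thus $K\Delta_K\le CB(1+\Delta_K)$, and $\Delta_K\to0$.

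Every moment of $Z^{(K)}$ therefore converges to the normal moment, and every power of $Z^{(K)}$ is uniformly integrable. Along a subsequence the pairs converge in law to some $(G,Z)$ with $Z\sim\mathcal N(0,1)$. For bounded continuous $\phi$ and $1\le j\le k$,

$$\mathbb E[\phi(G)H_j(Z)]=\lim\mathbb E[\phi(G^{(K)})H_j(Z^{(K)})]=0.$$

So $(G,Z)$ is feasible in (3). Bounded laws that converge weakly also converge in $d_2$, whence

$$\lim\mathbb E[G^{(K)}H_q(Z^{(K)})]=\mathbb E[GH_q(Z)]\le\Gamma_k(G)=\lim\Gamma_k(G^{(K)}).$$

This contradicts the choice of the pairs. $\blacksquare$

The next two lemmas are used to construct fixed effects that are exactly admissible.

**Lemma B.2.** For all $B,\delta>0$ there are $M<\infty$, $\kappa\in(0,1)$ and a finite family of bounded measurable functions $h(u,z)$ on $[0,1]\times\mathbb R$ such that:

(a) each $h$ vanishes for $|z|>M$ and satisfies $h\ge-(1-\kappa)$;

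(b) $\int_0^1h(u,z)\,du=0$ for all $z$;

(c) $\int z^jh(u,z)\varphi(z)\,dz=0$ for all $u$ and $0\le j\le k$;

(d) whenever $|G|\le B$, some member of the family satisfies

$$\iint Q(u)H_q(z)h(u,z)\varphi(z)\,dz\,du>\Gamma_k(G)-\delta.$$

*Proof.* The laws on $[-B,B]$ form a $d_2$-compact set, and both sides of (d) are continuous on it. It therefore suffices to construct $h$ for one $G$ and take a finite subcover.

Choose a nearly optimal pair in (A.1). Divide $[0,1]$ into $I$ equal cells, let $C(u)$ be the cell containing $u$, and put

$$h_0(u,z)=I\cdot\mathbb P(U\in C(u)\mid Z=z)-1.$$

Then $-1\le h_0\le I$, and (b) and (c) hold. The integral in (d) equals $\mathbb E[Q_I(U)H_q(Z)]$, where $Q_I$ averages $Q$ over cells. Since $Q_I\to Q$ in $L^2$, (d) holds for large $I$. Fix such an $I$.

Let $P_M(u,\cdot)$ be the projection of $h_0(u,\cdot)$ on polynomials of degree at most $k$ in $L^2([-M,M],\varphi)$. By (c), for $j\le k$,

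$$\int_{-M}^MH_jh_0\varphi\,dz=-\int_{|z|>M}H_jh_0\varphi\,dz=O(M^ke^{-M^2/2})$$

uniformly in $u$. The Gram matrix of $H_0,\dots,H_k$ on $[-M,M]$ has an invertible limit. Hence $\sup_{u,\,|z|\le M}|P_M(u,z)|\to0$ as $M\to\infty$. Set

$$h=(1-2\kappa)\,1\{|z|\le M\}\,(h_0-P_M).$$

Property (c) holds by construction, and (b) holds because projection is linear. Taking $\kappa$ small and then $M$ large gives (a) and (d). $\blacksquare$

**Lemma B.3.** Let $g$ and $\lambda$ be as in Assumption 3(iii). For every $\delta>0$ there are $d_0>0$ and probability densities $g_d$, for $|d|\le d_0$, that are affine in $d$ and satisfy

$$\int v_1\,g_d(v)\,dv=d,\qquad g_d(v)\le(1+\delta)\,g(v-\lambda d).$$

*Proof.* Let $\tilde g$ be $g$ conditioned on the compact set $S_j=\{v:|v|\le j,\ g(v)\ge1/j\}$. Write $\tilde{\mathbb E}$ and $\widetilde{\operatorname{Cov}}$ for moments under $\tilde g$, and define

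$$g_d(v)=\tilde g(v)\Big\{1+(d-\tilde{\mathbb E}v_1)\,\frac{\operatorname{sgn}v_1-\tilde{\mathbb E}\operatorname{sgn}v_1}{\widetilde{\operatorname{Cov}}(v_1,\operatorname{sgn}v_1)}\Big\}.$$

This function is affine in $d$, integrates to one and has the required mean. As $j\to\infty$, we have $\int_{S_j}g\to1$ and $\tilde{\mathbb E}v_1\to0$, and the covariance tends to $\int|v_1|g>0$. For large $j$ and small $|d|$, the braces are therefore uniformly close to one. For fixed $j$, continuity gives $g(v-\lambda d)/g(v)\to1$ uniformly on $S_j$ as $d\to0$. Choose $j$ first and then $d_0$. $\blacksquare$

**Proof of Theorem 1.** It suffices to treat $\bar\theta$, since $f$ may be replaced by $-f$. Put

$$Z_A=\sqrt T(A-\hat\alpha_n)/\tau,\qquad\hat G=\partial_a^qf(W,\hat\alpha_n),$$

and let $[x]_B$ denote $x$ clipped to $[-B,B]$. All $o(1)$ terms are uniform in admissible $A$.

Since $\hat\alpha_t-\bar R_t=\mathbb E[\alpha-\bar R_t\mid\mathcal F_t]$, Proposition 1(ii) shows that $Z_A$ and $\sqrt T(\hat\alpha_n-\hat\alpha_{n-K})$ are bounded in every $L^p$. It follows that $\hat G-G\to0$ and $\sqrt T(\hat\alpha_n-\hat\alpha_{n-K})\to0$ in every $L^p$. We also use two inequalities, valid for any random variables $S,S'$ and any $\sigma$-field $\mathcal F$:

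$$\mathbb E|\Gamma_k(S\mid\mathcal F)-\Gamma_k(S'\mid\mathcal F)|\le\sqrt{q!}\,\|S-S'\|_2,\qquad\|S-[S]_B\|_2\le\|S\|_4^2/B.\tag{B.1}$$

*Step 1: expansion.* For $k\ge1$ put $\alpha^*=\alpha$. For $k=0$ draw $\alpha^*$ from $\mathcal L(\alpha\mid\mathcal F_T)$, independently of $W$ given $\mathcal F_T$. In both cases $\alpha^*$ is admissible, and $Z^*=Z_{\alpha^*}$ has density $p_T$ given $\mathcal G_n$.

Moreover, $\mathbb Ef(W,\alpha^*)=\theta^*+o(c_T)$. For $k=0$ this follows by expanding around $\hat\alpha_T$, since the linear term has mean zero. Assumption 3(i) and the moment bounds give

$$\mathbb E[H_j(Z^*)\mid\mathcal G_n]\to0\quad\text{in }L^2,\ \text{for every }j\ge1.\tag{B.2}$$

The Taylor polynomial of degree $q$ of $f(W,A)$ around $\hat\alpha_n$ equals $c_T\hat GH_q(Z_A)$ plus a polynomial in $A$ of degree at most $k$ with $\mathcal G_n$-measurable coefficients. By Proposition 1(i), the latter has the same mean for $A$ and $\alpha^*$. The Taylor remainder has mean $O(T^{-(q+1)/2})$. Subtracting the two expansions and using (B.2),

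$$\mathbb Ef(W,A)=\theta^*+c_T\{\mathbb E[\hat GH_q(Z_A)]+o(1)\}.\tag{B.3}$$

*Step 2: upper bound.* Fix $B$ and $\delta$, and take $K$ from Lemma B.1. Let $Z_A'=\sqrt T(A-\hat\alpha_{n-K})/\tau$, so that $Z_A'-Z_A\to0$ in every $L^p$.

By Proposition 1(i), $\mathbb E[H_j(Z_A)\mid\mathcal G_n]$ does not depend on $A$ for $j\le k$. Likewise $\mathbb E[H_j(Z_A')\mid\mathcal F_{n-K}]$ does not depend on $A$ for $j\le K$. Evaluating both at $\alpha^*$ and using (B.2),

$$\sum_{j=1}^k\mathbb E\big|\mathbb E[H_j(Z_A)\mid\mathcal G_n]\big|+\sum_{j=1}^K\mathbb E\big|\mathbb E[H_j(Z_A)\mid\mathcal F_{n-K}]\big|=o(1).\tag{B.4}$$

Define the $\mathcal G_n$-measurable variable

$$\hat G_K=\hat G-\sum_{t=n-K+1}^nb_t(R_t-\hat\alpha_n).$$

Then $\hat G_K-G_K\to0$ in every $L^p$. By Burkholder's inequality, $\limsup_T\|\hat G_K\|_4$ is bounded by a constant independent of $K$. For $n-K<t\le n$, admissibility gives $\mathbb E[(R_t-A)H_q(Z_A')]=0$. Hence

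$$\mathbb E[\hat GH_q(Z_A)]=\mathbb E[\hat G_KH_q(Z_A)]+o(1).$$

Apply Lemma B.1 to the conditional law of $([\hat G_K]_B,Z_A)$ given $\mathcal F_{n-K}$, and take expectations. By Jensen's inequality and (B.4), the mean of $\Delta_K$ is $o(1)$. Removing the clipping with (B.1),

$$\mathbb E[\hat GH_q(Z_A)]\le\mathbb E\,\Gamma_k(\hat G_K\mid\mathcal F_{n-K})+\delta+C/B+o(1),$$

where $C$ does not depend on $B$, $\delta$ or $K$.

By Assumption 4 and (B.1), replacing $\mathcal F_{n-K}$ by $\mathcal F_n$ changes the right side by $o(1)$. Since $\hat G_K-\hat G$ is $\mathcal F_n$-measurable, shift invariance gives $\Gamma_k(\hat G_K\mid\mathcal F_n)=\Gamma_k(\hat G\mid\mathcal F_n)$. By (B.1) we may then replace $\hat G$ by $G$. As $B$ and $\delta$ are arbitrary, (B.3) yields the upper bound on $\bar\theta$ in (4).

Taking $b_t=0$ and applying Lemma B.1 without conditioning gives the upper bound in (5).

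*Step 3: lower bound.* Fix $B$ and $\delta$, and take $M$, $\kappa$ and the finite family from Lemma B.2. Append an independent uniform variable to $W$. A fixed effect that is admissible for the enlarged data is admissible for the original data.

Let $\mathcal E\in\mathcal G_n$ be the event that $p_T\ge(1-\kappa/2)\varphi$ almost everywhere on $[-M,M]$. Its probability tends to one. Put $\mathcal F'=\mathcal F_n\vee\sigma(\mathcal E)$ and $\tilde G=[\hat G]_B$.

Let $U$ be the randomized rank of $\tilde G$ in its conditional law given $\mathcal F'$. It is $\mathcal G_n$-measurable, uniform and independent of $\mathcal F'$. Let $h$ be the first member of the family that satisfies Lemma B.2(d) for this conditional law. The choice is $\mathcal F'$-measurable.

If $k\ge1$, take $g_d$ from Lemma B.3 with a tolerance $\delta'$ so small that $(1-\kappa)(1+\delta')^k\le1-\kappa/2$. Take $T$ so large that $\tau M/\sqrt T\le d_0$.

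Write $d=\tau z/\sqrt T$. Given $\mathcal G_n$, draw $(z,v_{n+1},\dots,v_T)$ from the density

$$p_T(z)\prod_{t>n}g(v_t-\lambda d)\ +\ 1_{\mathcal E}\,h(U,z)\,\varphi(z)\prod_{t>n}g_d(v_t),\tag{B.5}$$

with empty products when $k=0$. Set $A=\hat\alpha_n+d$ and $V_t=\lambda\hat\alpha_n+v_t$, and generate the later data from the $V_t$ as in Assumption 3(iii). The first term of (B.5) is the density under $\alpha^*$. Four facts show that $A$ is admissible.

1. Expression (B.5) is nonnegative, by Lemma B.2(a), Lemma B.3 and the definition of $\mathcal E$.
2. The product $\prod_{t>n}g_d(v_t)$ is a polynomial in $z$ of degree at most $k$. By Lemma B.2(c), the second term integrates to zero over $z$. So (B.5) is a probability density, and the law of the data is unchanged.
3. Integrating over the $v_t$ leaves $p_T(z)+1_{\mathcal E}h(U,z)\varphi(z)$. By Lemma B.2(b), the second term has mean zero given $\mathcal F'$, and hence given $\mathcal F_n$. Thus $A$ and $\alpha$ have the same conditional law given $\mathcal F_n$, and the restrictions for $t\le n$ hold.
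4. For $t>n$, $R_t-A$ is the first coordinate of $v_t$ minus $d$. It integrates to zero against both $g(v_t-\lambda d)$ and $g_d(v_t)$. Hence the restrictions for $t>n$ hold.

By (B.2) and Lemma B.2(d),

$$\mathbb E[\tilde GH_q(Z_A)]\ge\mathbb E[1_{\mathcal E}\,\Gamma_k(\tilde G\mid\mathcal F')]-\delta-o(1).$$

On $\mathcal E$, the laws of $\tilde G$ given $\mathcal F'$ and given $\mathcal F_n$ differ by at most $\mathbb P(\mathcal E^c\mid\mathcal F_n)$ in total variation. Their $d_2$-distance is thus at most $2B\,\mathbb P(\mathcal E^c\mid\mathcal F_n)^{1/2}$. Using (B.1),

$$\mathbb E[\hat GH_q(Z_A)]\ge\mathbb E\,\Gamma_k(G\mid\mathcal F_n)-\delta-C/B-o(1).$$

Together with (B.3), this proves the lower bound on $\bar\theta$ in (4) and (5). Assumption 4 was not used in this step. $\blacksquare$

**Proof of Proposition 3.** We have $\mathbb E[R_T\mid\mathcal F_{T-1}]=\hat\alpha_{T-1}$. Iterated expectations, used twice, give

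$$\theta^{\rm orth}=\mathbb E\big[f(W,\bar R_{T-1})+\partial_af(W,\bar R_{T-1})(\hat\alpha_{T-1}-\bar R_{T-1})\big].$$

By Taylor's theorem this equals $\mathbb Ef(W,\hat\alpha_{T-1})+O(T^{-1})$. Since $\|\hat\alpha_T-\hat\alpha_{T-1}\|_2=o(T^{-1/2})$, it equals $\theta^*+o(T^{-1/2})$. Finally, replacing $Z$ by $-Z$ shows that $\Gamma_0(-G)=\Gamma_0(G)$. So $\theta^*$ is the midpoint in (4), up to $o(T^{-1/2})$. $\blacksquare$

**Proof of Theorem 2.**

*Upper bound.* First let $k\le T/2$. For admissible $A$, the conditional form of Hoeffding's lemma gives $\mathbb Ee^{x(\bar R_n-A)}\le e^{x^2/(2n)}$ for all real $x$. Taking $x=\sqrt{nq}$,

$$\frac{\mathbb E|A-\bar R_n|^q}{q!}\le x^{-q}\,\mathbb Ee^{x|A-\bar R_n|}\le2\Lambda^{-q},\qquad\Lambda:=(nq/e)^{1/2}.$$

The mean of a Taylor polynomial of degree $k$ around $\bar R_n$ is identified by Proposition 1(i). Therefore

$$\text{if }\partial_a^kf\text{ is }B\text{-Lipschitz in }a,\qquad\text{then}\quad\bar\theta-\underline\theta\le4B\Lambda^{-q}.\tag{B.6}$$

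If $q\le s$, this applies to $f\in\mathcal H_s$ with $B=1$ and gives the result.

If $q>s$, let $\chi$ be a real Schwartz function whose Fourier transform equals one near zero and vanishes outside $[-1,1]$. Let $f_\Lambda$ be the convolution of $f$ in $a$ with $\Lambda\chi(\Lambda\,\cdot)$. All moments of $\chi$ of positive order vanish, and $\int\chi'=0$. The Hölder condition thus gives

$$|f-f_\Lambda|\le C_s\Lambda^{-s},\qquad|\partial_a^{r+1}f_\Lambda|\le C_s\Lambda^{r+1-s}.$$

Bernstein's inequality states that $\|\phi'\|_\infty\le\Lambda\|\phi\|_\infty$ for bounded $\phi$ with spectrum in $[-\Lambda,\Lambda]$. Since $q\ge r+1$, it gives $|\partial_a^qf_\Lambda|\le C_s\Lambda^{q-s}$. Applying (B.6) to $f_\Lambda$ yields $\bar\theta-\underline\theta\le6C_s\Lambda^{-s}$ for $f$, as required.

Now let $k>T/2$. An admissible $A$ remains admissible when $k$ is lowered to $k'=\lfloor T/2\rfloor$, and $k'+1\ge(k+1)/2$. If $T\ge2s$, then $k'+1>s$ and the bound for $k'$ suffices. The finitely many cases with $T<2s$ are covered by $L\le2$.

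*Lower bound.* We use the familiar fact that the product of $k+1$ independent fair signs is orthogonal to all polynomials of degree at most $k$ in those signs.

Let $\mathbb P_0$ make $\eta_1,\dots,\eta_q$, $R_1,\dots,R_T$ and $W$ independent fair signs, with no regressors. Put

$$\Delta=\frac1{4\sqrt{Tq}},\qquad\alpha=\Delta\sum_{l\le q}\eta_l,\qquad\Pi=\prod_{l\le q}\eta_l,\qquad S=\sum_{t\le n}R_t.$$

Since $q\le2T$, we have $|\alpha|<1/2$. With $c_0=\mathbb E_0e^{2T\alpha^2}$, define

$$\frac{d\mathbb P_\pm}{d\mathbb P_0}=\frac1{c_0}\Big\{e^{2T\alpha^2}\prod_{t\le n}(1+\alpha R_t)\ \pm\ W\,\Pi\,e^{-S^2/(4T)}\Big\}\prod_{t>n}(1+\alpha R_t).$$

These densities are nonnegative. Indeed, $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, so

$$2T\alpha^2+\sum_{t\le n}\log(1+\alpha R_t)\ge T\alpha^2+\alpha S\ge-S^2/(4T).$$

Summing over $W$ shows that $\mathbb P_\pm$ are probability measures under which the $R_t$ are i.i.d. with mean $\alpha$ given $\eta$. Given $(\eta,W,R_1,\dots,R_n)$, the later $R_t$ are also i.i.d. with mean $\alpha$. So Assumption 1 holds under both measures.

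The last product in the density has degree at most $k$ in $\eta$. Summing over $\eta$ therefore removes the $\pm$ term, and the data have the same law under $\mathbb P_+$ and $\mathbb P_-$.

For any function $\phi$,

$$\mathbb E_\pm[W\phi(\alpha)]=\pm\,c_0^{-1}\,\mathbb E_0\big[e^{-S^2/(4T)}\big]\,\mathbb E_0[\Pi\phi(\alpha)].$$

Jensen's inequality gives $\mathbb E_0e^{-S^2/(4T)}\ge e^{-1/4}$. With $Z$ an independent standard normal variable, $c_0=\mathbb Ee^{2\sqrt T\alpha Z}\le\mathbb Ee^{Z^2/8}<2$. It remains to choose $\phi$.

If $q\le s$, take a smooth compactly supported $\phi$ equal to $a^q$ on $[-1,1]$. Then $\mathbb E_0[\Pi\phi(\alpha)]=q!\,\Delta^q$.

If $q>s$, take $\phi(a)=\Delta^s\cos\{\pi(a/\Delta-q)/2\}$. Then $\phi(\alpha)=\Delta^s\Pi$, so $\mathbb E_0[\Pi\phi(\alpha)]=\Delta^s$.

In both cases $c\,w\phi(a)$, with $w=\pm1$, belongs to $\mathcal H_s$ for some $c>0$ depending only on $s$. Hence $L(T,k,s)$ is at least a constant depending on $s$ times $\Delta^{\min(s,q)}$. $\blacksquare$

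## C Proof of results in Section 5

**Proof of Theorem 3.** Write $M_A(\mu)=\mathbb Em(W,A,\mu)$. We begin with a perturbation argument. Suppose that a function $M$ and its Jacobian are uniformly within $\epsilon$ of those of $M_\alpha$, where $\epsilon$ is small.

The map $\mu\mapsto\mu-J^{-1}M(\mu)$ is then a contraction of a small fixed ball around $\mu_0$, so $M$ has a zero. By Assumption 5(iv), every zero $\mu$ satisfies $|\mu-\mu_0|\le\epsilon/c$. On the segment from $\mu_0$ to $\mu$, the Jacobian of $M$ is $J+O(\epsilon)$. Hence

$$\mu-\mu_0=-\{I+O(\epsilon)\}\,J^{-1}M(\mu_0).\tag{C.1}$$

Next apply Proposition 1 and Taylor's theorem to $m$ and to $\partial_\mu m$. Uniformly in $\mu$ and in admissible $A$,

$$M_A(\mu)=\mathbb E\psi(\beta_0,\mu)+O(T^{-q/2}),\tag{C.2}$$

and the same holds for the Jacobians.

(i) By (C.2), we may apply (C.1) to $M=M_A$ with $\epsilon=O(T^{-q/2})$. Each admissible $A$ thus has a root, and every root satisfies $\nu'(\mu-\mu_0)=\mathbb Ef(W,A)+O(T^{-q})$.

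(ii) Let $\hat M(\mu)=N^{-1}\sum_i\psi_i(\hat\beta,\mu)$. For $\beta$ near $\beta_0$, both $\psi$ and $\partial_\mu\psi$ are Lipschitz in $(\beta,\mu)$. Their envelopes and Lipschitz constants have moments bounded uniformly in $T$. The uniform law of large numbers and (C.2) allow us to apply (C.1) to $\hat M$ with $\epsilon=o_p(1)$. Moreover,

$$\hat M(\mu_0)=\frac1N\sum_i\{\psi_i(\beta_0,\mu_0)-\mathbb E\psi(\beta_0,\mu_0)\}+O(T^{-q/2})+o_p(N^{-1/2}).$$

The rate follows from Chebyshev's inequality, and the limit law from Lyapunov's central limit theorem.

(iii) By (i) and (5), there are admissible $A^+$ and $A^-$ whose roots satisfy

$$\nu'(\mu^+-\mu^-)\ge(1-o(1))\,c_Tw_T.$$

The sample has the same law under both. A valid interval therefore contains both values with probability at least $1-2\delta$, which gives the bound on its length.

The $\sqrt N$-scaled errors of any estimator under $A^+$ and $A^-$ differ by the constant $\sqrt N\nu'(\mu^+-\mu^-)$. If $N/T^q\not\to0$, this constant stays away from zero along a subsequence. The two errors then cannot both converge to laws with mean zero. $\blacksquare$
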